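# An Integral Test for the Failure of Information-Theoretic Generalization Bounds for Gradient Descent on a Fixed Convex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The known counterexamples to information-theoretic analyses of gradient descent (GD) in stochastic convex optimization use a new problem for each sample size $n$. We ask whether one problem can serve for all $n$ when the analysis may replace GD by any surrogate that is close to it in norm. It cannot. On every convex–Lipschitz–bounded problem in a separable Hilbert space, minimax-tuned GD is within any prescribed distance of an algorithm with bounded mutual information, except at a sparse set of sample sizes. The exceptions do occur, and we determine how frequent they can be. One problem can force every nearby algorithm to have conditional mutual information $\Omega(n)$ on $\psi(N)$ of the first $N$ dyadic scales of $n$ if and only if $\sum_N(\psi(N)/N)^2<\infty$. Infinitely many exceptions require a nonsmooth loss and a population gradient flow that fails to converge in norm. In contrast, one problem does serve for all large $n$ for one-pass SGD, for GD with a slightly longer horizon, and for surrogates based on additive noise.

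## 1 Introduction

This work determines how often information-theoretic generalization bounds can fail for gradient descent when the learning problem is held fixed and the sample grows.

Haghifam, Rodríguez-Gálvez, Thobaben, Skoglund, Roy, and Dziugaite [HRT+23] proved that these bounds can be vacuous in stochastic convex optimization (SCO) even though GD generalizes at the optimal rate. They also asked whether GD is at least close to an algorithm that uses little information, and showed that Gaussian perturbation does not produce one. Their counterexamples have dimensions of order $n^2$ and $n^22^n$. Each is designed for one sample size. Once the sample is much larger than the dimension, rounding the output to a grid gives a nonvacuous bound.

Information-theoretic bounds are valued because they adapt to the distribution, so it is natural to reverse the quantifiers. *Is there one problem on which GD stays far from every low-information algorithm, however much data it receives?* Such a problem must be infinite-dimensional, which does not affect the guarantees of GD. For uniform convergence, the corresponding answer is yes: one problem in Hilbert space defeats it at every sample size [SSSS09].

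We find a different answer for information. One problem can cause failure infinitely often, but only at $o(\sqrt{\log n})$ of the roughly $\log_2 n$ dyadic scales below $n$. Recurrent failure is tied to a classical phenomenon of convex analysis, Baillon's gradient flow that converges weakly but not strongly [Bai78].

### 1.1 Contributions

1. For every problem and every $\varepsilon>0$, we round GD to within distance $\varepsilon$ using a number of bits that does not depend on $n$, at all sample sizes outside a sparse set (Theorem 2). That set is finite if the loss is smooth or the population gradient flow converges in norm.

2. We construct single problems on which every algorithm near GD has conditional mutual information $\Omega(n)$ infinitely often (Theorem 3). The two results match and give an exact integral test (Theorem 1).

3. We show that the positive result depends on the algorithm, its horizon, and the surrogate. It fails at all large sample sizes for one-pass SGD, for GD run longer by a slowly growing factor, and for additive noise of any distribution (Theorems 4–6).

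### 1.2 Related Work

The lower bounds of [HRT+23] have been extended from GD to all accurate learners [Liv23, ADH+24] and to information in the losses [Yue26]. In these works too, the dimension grows with $n$ when the bounds become vacuous. Vanishing bounds have been recovered by bringing in stability parameters [WM23], or by using surrogates that are charged through differences of risks [SNZ25, PZW+25]. Those bounds do not require the surrogate to be near GD in norm, and Theorem 3 shows that in general it cannot be.

The closest positive result is due to Amir, Livni, and Srebro [ALS22]. They show that GD with step size $\eta$ and $T$ iterations stays within $O(\eta T/\sqrt n+\eta\sqrt T)$ of a deterministic trajectory, and that this is tight. At the minimax tuning that distance is a constant. Theorem 2 reduces it to any $\varepsilon$ by using boundedly many deterministic points in place of one.

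Fixing the distribution before the sample size is the viewpoint of universal learning [BHM+21]. Our proofs borrow the splitting of a convex loss into a linear part and a nonnegative part from [CLY23], and the one-hot encoding of examples from [HRT+23]. We also use the known integrability of the excess energy along a convex gradient flow (see [SW23]). Our nonconvergent flow is in the spirit of [Bai78, Hun04]. We construct it from scratch because we need to control its speed.

## 2 Preliminaries

### 2.1 Stochastic Convex Optimization

A *problem* consists of a separable real Hilbert space $\mathcal H$, a closed convex set $\mathcal W\subseteq\mathcal H$ of diameter at most $R$, a starting point $w_0\in\mathcal W$, a data distribution $\mathcal D$, and a loss $f(w,z)$. The loss is convex and $L$-Lipschitz in $w$ on $\mathcal H$, and integrable in $z$. None of these objects depends on $n$.

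For $S=(Z_1,\dots,Z_n)\sim\mathcal D^{\otimes n}$, write $F(w)=\mathbb E f(w,Z)$ and $\hat F(w)=\frac1n\sum_i f(w,Z_i)$. Let $w^\star$ minimize $F$ over $\mathcal W$.

Every subgradient of an expectation of uniformly Lipschitz convex functions is the expectation of a measurable selection of subgradients [Cla83, Thm. 2.7.2]. We may therefore fix $g(z)\in\partial f(w^\star,z)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^\star\rangle\ge0$ on $\mathcal W$.

The covariance of $g(Z)$ has trace at most $L^2$. Let $m(\varepsilon)$ be the least $m\ge0$ such that its eigenvalues beyond the $m$ largest sum to at most $\varepsilon^2/64$. This number is always finite.

### 2.2 Information Measures and Surrogates

The input–output mutual information of an output $W$ is $\mathrm{IOMI}(W)=I(W;S)$. To define the conditional mutual information (CMI) [SZ20], draw $n$ independent pairs $\tilde S=(\tilde S_1,\dots,\tilde S_n)$ of independent examples. Independent fair bits $U=(U_i)$ select one training example from each pair, and $\mathrm{CMI}(W)=I(W;U\mid\tilde S)$.

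We have $\mathrm{CMI}\le\mathrm{IOMI}$ [HNK+20]. For any loss with values in $[0,1]$, the expected generalization error is at most [SZ20, RBTS20]
$$
\frac1n\sum_{i=1}^n\sqrt{2I(W;U_i\mid\tilde S_i)}\le\sqrt{\frac{2\,\mathrm{CMI}(W)}n}.\tag{1}
$$

An *$\varepsilon$-surrogate* of $W$ is a possibly randomized function $\tilde W\in\mathcal W$ of $(S,W)$ with $\mathbb E\|\tilde W-W\|\le\varepsilon$. It may depend on $n$ and on the whole problem, including $\mathcal D$. Applying (1) to a rescaling of $f(w,z)-f(w_0,z)$ gives the surrogate bound
$$
\mathbb E[F(W)-\hat F(W)]\le 2L\varepsilon+LR\sqrt{\frac{8\,\mathrm{CMI}(\tilde W)}n}.\tag{2}
$$

### 2.3 Gradient Descent and Gradient Flow

GD iterates $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_ng_t)$, with any measurable choice of $g_t\in\partial\hat F(w_t)$, and returns $W_n=w_{T_n}$. Unless stated otherwise,
$$
\eta_nT_n=\sqrt n,\qquad \eta_n^2T_n\to0.\tag{3}
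$$
A constant factor in the first condition can be absorbed into $f$. Thus (3) covers the minimax tunings $T_n=n^\alpha$, $\alpha\ge2$, considered in [HRT+23].

For convex $L$-Lipschitz $\Psi$, define the proximal map
$$
J_\Psi(b)=\arg\min_{w\in\mathcal W}\{\Psi(w)+\tfrac12\|w-b\|^2\}.
$$
It is nonexpansive. We use three classical facts [Bre73, Ch. III; CL71], which also hold for $\mathcal W=\mathcal H$ and $R=\infty$.

- **(F1)** From each starting point there is a unique Lipschitz curve $x(t)\in\mathcal W$, the *flow* of $\Psi$, such that for almost every $t$,
$$\langle\dot x(t),x(t)-w\rangle\le\Psi(w)-\Psi(x(t))\quad\text{for all }w\in\mathcal W.$$
It satisfies $\frac d{dt}\Psi(x(t))=-\|\dot x(t)\|^2$ almost everywhere.
- **(F2)** Its right derivative satisfies $\|\dot x(t+)\|\le\min\{L,R/t\}$.
- **(F3)** For integers $q\ge1$, we have $\|x(t+s)-J_{(s/q)\Psi}^{\,q}(x(t))\|\le 2s\|\dot x(t+)\|/\sqrt q$.

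Let $X(t)$ and $u(t)$ be the flows of $\hat F$ and $F$ from $w_0$. By Lemma 9, $\|W_n-X(\eta_nT_n)\|\le2L\eta_n\sqrt{T_n}$, which tends to zero.

## 3 Main Question and Overview of the Results

Let $\mathcal I_n(\varepsilon)$ be the infimum of $\mathrm{CMI}(\tilde W)$ over all $\varepsilon$-surrogates of $W_n$. If $\mathcal I_n(\varepsilon)\ge cn$ for constants $\varepsilon,c>0$, then (2) is $\Omega(1)$ for every surrogate at every distance. Our question is for which $n$ this can happen on one problem.

The *$k$th octave* is the set $\{2^k,\dots,2^{k+1}-1\}$. For $E\subseteq\mathbb N$, let $B_E(N)$ count the octaves $k\le N$ that meet $E$. Call $E$ *thin* if
$$
\sum_{N\ge1}\big(B_E(N)/N\big)^2<\infty .
$$
Since $B_E$ is nondecreasing, a thin set has $B_E(N)=o(\sqrt N)$. In particular, it has logarithmic density zero.

**Theorem 1.** *Let $\psi:\mathbb N\to\mathbb N$ be nondecreasing. The following are equivalent.*

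*(a) There are a problem and constants $\varepsilon,c>0$ such that, for all large $N$, at least $\psi(N)$ octaves $k\le N$ contain a sample size with $\mathcal I_n(\varepsilon)\ge cn$.*

*(b) $\sum_N(\psi(N)/N)^2<\infty$.*

For example, $\sqrt N/\log N$ failing octaves are possible, while $\sqrt{N/\log N}$ are not.

*Proof.* By Theorem 2, all but finitely many of the sample sizes in (a) lie in a thin set, which gives (b). The converse is Theorem 3. ∎

**Remark.** We measure closeness in norm, which controls the risk-based residual terms of [HRT+23]. Those residuals alone would make the question trivial for distribution-dependent surrogates. Under the minimax tuning, the constant $w^\star$ has zero information and residuals $O(n^{-1/2})$, but bounding them presupposes that GD has small excess risk. Theorem 2 uses no prior generalization guarantee for GD.

## 4 Bounded Information at Most Sample Sizes

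**Theorem 2.** *For every problem and every $\varepsilon>0$, there is a thin set $E$ with the following property. For each $n\notin E$, some deterministic set $C_n\subseteq\mathcal W$ satisfies*
$$
\mathbb E\,\mathrm{dist}(W_n,C_n)\le\varepsilon,\qquad \log|C_n|\le m(\varepsilon)\log\!\big(1+128L^2/\varepsilon^2\big).
$$
*Hence rounding $W_n$ to its nearest point in $C_n$ gives an $\varepsilon$-surrogate whose IOMI and CMI are at most $\log|C_n|$.*

*The set $E$ is finite if $u(t)$ converges in norm, or if all $f(\cdot,z)$ have $\beta$-Lipschitz gradients for some $\beta<\infty$.*

The full proof is in Appendix A. It has three parts.

- **Linear noise.** The empirical risk is the sum of a random linear function and an average $\hat\Phi$ of nonnegative functions. The linear function has the same normalized covariance at every $n$, so one finite net approximates it.
- **Nonlinear noise.** GD is close to a bounded number of proximal steps of size of order $\sqrt n$. Consider the optimal value of a population proximal step from a fixed point. The randomness of $\hat\Phi$ matters only at scales where this value increases appreciably with the step size. The value is monotone and bounded, so there are boundedly many such octaves.
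- **Starting points.** The number of essentially different starting points is controlled by the length of the population flow. An energy estimate and Hardy's inequality then show that $E$ is thin.

**Remark.** The proof gives $B_E(N)\le C\sqrt N$, where $C$ depends only on $\varepsilon,L,R,m(\varepsilon)$, and the tuning. The theorem therefore also has content in $\mathbb R^d$, uniformly in $d$. It applies to PAC-Bayes bounds as well, with the uniform prior on $C_n$.

## 5 Failure at Infinitely Many Sample Sizes

**Theorem 3.** *There are universal constants $\varepsilon_0,c_0>0$ with the following property. For every nondecreasing $\psi$ with $\sum_N(\psi(N)/N)^2<\infty$, there is a problem with $L=2$ and $R=6$ such that, for all large $N$, at least $\psi(N)$ octaves $k\le N$ consist entirely of sample sizes with*
$$\mathcal I_n(\varepsilon_0)\ge c_0n .$$
*The same problem works for every tuning satisfying (3) and every choice of subgradients.*

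The full proof is in Appendix B. The parameter has three components, $(x,s,y)$.

- **A clock.** The component $x$ follows a deterministic convex flow. It stays near the unit sphere and passes a sequence of well-separated directions $e_1,e_2,\dots$. Their frequency can be as high as the integral test permits.
- **One fair coin.** Each example pushes the scalar $s$ left or right. By time $\sqrt n$, the imbalance in the sample has moved $s$ by a constant, with constant probability.
- **Memory.** When $x$ is near $e_j$ and $s$ is large enough, a hinge term becomes active. It writes the one-hot code of every training example into the $j$th block of $y$. The resulting vector has constant norm, so no nearby algorithm can erase it.

**Remark.** The problem in Theorem 3 has $m(\varepsilon)\le1$. Its gradient noise at the optimum is one-dimensional, and $\mathcal I_n(\varepsilon_0)$ alternates between $O(1)$ and $\Omega(n)$ forever.

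## 6 Failure at Every Sample Size for the Alternatives

We now change one ingredient of Theorem 2 at a time. The proofs are in Appendix C. The first result concerns one-pass SGD with step size $n^{-1/2}$, whose averaged iterate is also minimax optimal.

**Theorem 4.** *There are a problem, a subgradient oracle depending only on $(w,z)$, and constants $\varepsilon,c>0$ with the following property. For all large $n$, every $\varepsilon$-surrogate of the last or averaged iterate of one-pass SGD has CMI at least $cn$. On the same problem, GD satisfies $\sup_n\mathcal I_n(\varepsilon')<\infty$ for every $\varepsilon'>0$.*

Next, the horizon $\sqrt n$ in (3) cannot be increased even by a factor of $\log\log n$.

**Theorem 5.** *Suppose that $\eta_n^2T_n\to0$ and $\eta_nT_n=M_n\sqrt n$, where $M_n$ is nondecreasing and unbounded, and $M_{2n}\le2M_n$. Then there are a problem whose loss is quadratic on $\mathcal W$ and constants $\varepsilon,c>0$ such that $\mathcal I_n(\varepsilon)\ge cn$ for all large $n$.*

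Finally, rounding cannot be replaced by additive noise. This includes Gaussian surrogates with any trace-class covariance.

**Theorem 6.** *There is a problem with a linear loss such that, for every $n$ and every $\mathcal H$-valued random vector $\xi$ independent of the data,*
$$\mathrm{CMI}\big(\Pi_{\mathcal W}(W_n+\xi)\big)=n\log2 .$$

**Remark.** The proofs of Theorems 3–5 also show that the individual-sample expression on the left of (1) is $\Omega(1)$ for every surrogate concerned.

## 7 Open Questions

1. **Rates.** Outside a thin set, Theorem 2 bounds (2) by $2L\varepsilon+O_\varepsilon(n^{-1/2})$. We have not determined how fast $\varepsilon$ can decrease with $n$ under a given decay of the noise spectrum.
2. **SGD.** Which nonsmooth problems admit bounded-information surrogates for SGD? Theorem 4 shows that the answer differs from that for GD.
3. **Excess risk.** Does the same integral test govern the sample sizes at which GD has excess risk $\Omega(n^{-1/2})$ on a fixed problem?

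## Appendix A. Proof of Theorem 2

### A.1 Separating the Linear Noise

Define
$$h(w,z)=f(w,z)-f(w^\star,z)-\langle g(z)-\bar g,w-w^\star\rangle .$$
This loss is convex and $3L$-Lipschitz. By the choice of $g$, it is nonnegative on $\mathcal W$. Its population risk is $\Phi=F-F(w^\star)$. Let $\hat\Phi$ be its empirical risk, and put $G=n^{-1/2}\sum_i(g(Z_i)-\bar g)$.

Up to an additive constant, $\hat F=\hat\Phi+\langle G,\cdot\rangle/\sqrt n$. Hence, for $\alpha>0$,
$$
J_{\alpha\sqrt n\hat F}(x)=J_{\alpha\sqrt n\hat\Phi}(x-\alpha G).\tag{4}
$$

Let $P$ project onto the top $m(\varepsilon)$ eigenvectors of the covariance of $g(Z)$, which is also the covariance of $G$. Let $\rho=4L^2/\varepsilon$. Then
$$\mathbb E\|G-PG\|\le\frac\varepsilon8,\qquad \mathbb E(\|PG\|-\rho)_+\le\frac{L^2}{4\rho}=\frac\varepsilon{16}.$$
Take a maximal $(\varepsilon/16)$-separated subset $\Gamma$ of the ball of radius $\rho$ in the range of $P$. It does not depend on $n$, and
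$$
|\Gamma|\le(1+128L^2/\varepsilon^2)^{m(\varepsilon)},\qquad\mathbb E\,\mathrm{dist}(G,\Gamma)\le\varepsilon/4.\tag{5}
$$

### A.2 One Proximal Step

Let $\mathcal B$ be the ball of radius $R+\rho$ about $w^\star$, and let $V=(R+\rho)^2/2$. For $b\in\mathcal B$ and $\mu>0$, put
$$p_b(\mu)=J_{\mu\Phi}(b),\qquad v_b(\mu)=\min_{w\in\mathcal W}\{\mu\Phi(w)+\tfrac12\|w-b\|^2\}.$$
The function $v_b$ is nondecreasing and takes values in $[0,V]$.

**Lemma 7.** *For deterministic $b\in\mathcal B$ and $0<\mu\le\lambda$:*

1. $\|p_b(\lambda)-p_b(\mu)\|^2\le2(v_b(\lambda)-v_b(\mu))$.
2. $\mathbb E\|J_{\lambda\hat\Phi}(b)-p_b(\lambda)\|^2\le2(v_b(\lambda)-v_b(\mu))+9L^2\mu^2/n$.
3. $\mathbb E\|J_{\lambda\hat F}(b)-J_{\lambda F}(b)\|^2\le L^2\lambda^2/n$.
4. *If the losses have $\beta$-Lipschitz gradients, then* $\mathbb E\|J_{\lambda\hat\Phi}(b)-p_b(\lambda)\|^2\le2\beta V\lambda/n$.

*Proof.* Write $Q_\mu(w)=\mu\Phi(w)+\frac12\|w-b\|^2$, and define $\hat Q_\mu$ in the same way from $\hat\Phi$. Both are $1$-strongly convex, and on $\mathcal W$ both are nondecreasing in $\mu$. Part 1 follows from
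$$v_b(\lambda)\ge Q_\mu(p_b(\lambda))\ge v_b(\mu)+\tfrac12\|p_b(\lambda)-p_b(\mu)\|^2 .$$

Let $p=p_b(\mu)$. Choose subgradients $s(z)\in\partial h(p,z)$ whose mean $\bar s$ satisfies $\langle\mu\bar s+p-b,w-p\rangle\ge0$ on $\mathcal W$. Put $\zeta=\frac1n\sum_is(Z_i)-\bar s$. For $w\in\mathcal W$,
$$
\hat Q_\lambda(w)\ge\hat Q_\mu(w)\ge\hat Q_\mu(p)+\mu\langle\zeta,w-p\rangle+\tfrac12\|w-p\|^2\ge\hat Q_\mu(p)-\tfrac12\mu^2\|\zeta\|^2 .
$$
Strong convexity also gives
$$\tfrac12\|J_{\lambda\hat\Phi}(b)-p_b(\lambda)\|^2\le\hat Q_\lambda(p_b(\lambda))-\min_{\mathcal W}\hat Q_\lambda .$$
Combining these inequalities and taking expectations,
$$
\mathbb E\|J_{\lambda\hat\Phi}(b)-p_b(\lambda)\|^2\le2(v_b(\lambda)-v_b(\mu))+\frac{\mu^2}n\,\mathbb E\|s(Z)-\bar s\|^2 .
$$
This proves part 2. When $\mu=\lambda$, the argument does not use nonnegativity. It therefore applies to $f$ itself and proves part 3.

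For part 4, take $\mu=\lambda$. The standard inequality for smooth convex functions gives
$$
\mathbb E\|s(Z)-\bar s\|^2\le\mathbb E\|\nabla f(p,Z)-\nabla f(w^\star,Z)\|^2\le2\beta\big(\Phi(p)-\langle\bar g,p-w^\star\rangle\big)\le\frac{2\beta V}\lambda .\qquad∎
$$

### A.3 Construction of the Rounding Set

Set $\delta=\min\{1/2,\varepsilon/(8L)\}$, and choose an integer $q$ with $2R/(\delta\sqrt q)\le\varepsilon/8$. Put
$$\alpha=\frac{1-\delta}q,\qquad\lambda_n=\alpha\sqrt n,\qquad\kappa=\frac\varepsilon{8q|\Gamma|}.$$
For $\gamma\in\Gamma$, define deterministic points, depending on $n$ and $\gamma$, by
$$
x_0=u(\delta\sqrt n),\qquad b_i=x_i-\alpha\gamma,\qquad x_{i+1}=p_{b_i}(\lambda_n)\quad(0\le i<q).
$$
All $b_i$ lie in $\mathcal B$. Let $C_n=\{x_q(n,\gamma):\gamma\in\Gamma\}$.

By Lemma 7(3) and nonexpansiveness, $r$ empirical and $r$ population proximal steps of size $t/r$ from $w_0$ end at expected distance at most $Lt/\sqrt n$. Letting $r\to\infty$ in (F3) gives the flow version of the estimate in [ALS22]:
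$$\mathbb E\|X(\delta\sqrt n)-x_0\|\le L\delta\le\varepsilon/8 .$$
For the remaining time, (F2) and (F3) give
$$\|X(\sqrt n)-J^{\,q}_{\lambda_n\hat F}(X(\delta\sqrt n))\|\le\varepsilon/8 .$$
Finally, (4) and nonexpansiveness show that, for every sample and every $\gamma$,
$$
\|J^{\,q}_{\lambda_n\hat F}(X(\delta\sqrt n))-x_q\|\le\|X(\delta\sqrt n)-x_0\|+\|G-\gamma\|+\sum_{i<q}\|J_{\lambda_n\hat\Phi}(b_i)-p_{b_i}(\lambda_n)\| .
$$
Choose $\gamma$ nearest to $G$, and bound the last sum by its total over all $\gamma\in\Gamma$. Define $D_n(b)=\mathbb E\|J_{\lambda_n\hat\Phi}(b)-p_b(\lambda_n)\|$. Using (5) and Lemma 9, we obtain
$$
\mathbb E\,\mathrm{dist}(W_n,C_n)\le2L\eta_n\sqrt{T_n}+\frac\varepsilon2+\sum_{\gamma\in\Gamma}\sum_{i<q}D_n(b_i(n,\gamma)).
$$

Let $E$ consist of the finitely many $n$ with $2L\eta_n\sqrt{T_n}>\varepsilon/8$, together with every $n$ for which some $D_n(b_i(n,\gamma))$ exceeds $3\kappa$. Outside $E$, the right side is at most $\varepsilon$. In the smooth case, $E$ is finite by Lemma 7(4).

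### A.4 Counting the Exceptional Octaves

**A fixed point $b$.** Choose an integer $r\ge0$ with $9L^22^{-r}\le\kappa^2/2$. Suppose that $D_n(b)>\kappa$ for some $n$ in octave $k$. Lemma 7(2) with $\mu=2^{-r/2}\lambda_n$, together with monotonicity, gives
$$v_b(\alpha2^{(k+1)/2})-v_b(\alpha2^{(k-r)/2})>\kappa^2/4 .$$
The left sides sum over $k$ to at most $(r+1)V$. Each $b\in\mathcal B$ therefore has at most $4(r+1)V/\kappa^2$ such octaves.

**Covering the points $b_i$.** Let $\ell(N)=\int_0^{e^N}\|\dot u(t)\|\,dt$. The points $x_0$ with $n<2^{N+1}$ can be covered by $Q_N\le1+q\ell(N)/\kappa$ balls of radius $\kappa/q$ centered in $\mathcal W$.

We claim that, for fixed $\gamma$, the corresponding points $x_i$ can be covered by at most
$$Q_N(1+2Vq^2/\kappa^2)^i$$
balls of radius $(i+1)\kappa/q$ centered in $\mathcal W$. To pass from $i$ to $i+1$, take a center $c$ and divide $[0,V]$ into intervals of length at most $\kappa^2/(2q^2)$. By Lemma 7(1), the points $p_{c-\alpha\gamma}(\mu)$ for which $v_{c-\alpha\gamma}(\mu)$ lies in a given interval form a set of diameter at most $\kappa/q$. Choose one new center from each nonempty such set. Nonexpansiveness completes the induction.

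Thus all points $b_i(n,\gamma)$ with $n<2^{N+1}$ lie within distance $\kappa$ of a set of $O(Q_N)$ points of $\mathcal B$. Since $D_n$ is $2$-Lipschitz, $D_n(b_i)>3\kappa$ forces $D_n>\kappa$ at one of these points. We conclude that
$$
B_E(N)\le CQ_N\le C'(1+\ell(N)),\tag{6}
$$
where the constants depend only on $\varepsilon,L,R,m(\varepsilon)$, and the tuning. If $u$ converges in norm, its range is totally bounded. Then $Q_N$ can be taken bounded, and $E$ is finite.

**The length of the flow.** By (F1), $\Phi(u(t))\ge\int_t^\infty\|\dot u\|^2$. Taking $w=w^\star$ in (F1) also gives $\int_0^\infty\Phi(u(t))\,dt\le R^2/2$. Hence
$$\int_0^\infty t\|\dot u(t)\|^2dt\le R^2/2 .$$
Cauchy–Schwarz on each interval $[e^{k-1},e^k]$ yields $\sum_{k\ge1}(\ell(k)-\ell(k-1))^2\le R^2/2$. By Hardy's inequality,
$$\sum_{N\ge1}\Big(\frac{\ell(N)-\ell(0)}N\Big)^2\le2R^2 .$$
Since $\ell(0)\le L$, (6) shows that $E$ is thin. We also have $\ell(N)\le L+R\sqrt{N/2}$, which gives the remark in Section 4. ∎

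## Appendix B. Proof of Theorem 3

Replacing $\psi(N)$ by $\psi(N)+\lceil N^{1/4}\rceil$ preserves the hypothesis. We may therefore assume that $\psi$ is unbounded, and we may discard finitely many octaves at the end.

### B.1 Construction of the Clock

Let $e(\theta)=\exp(-\theta^2/2)\,(\theta^k/\sqrt{k!})_{k\ge0}\in\ell^2$. This is a unit-speed curve on the unit sphere, with
$$\langle e(\theta),e(\theta')\rangle=\exp(-(\theta-\theta')^2/2).$$

**Lemma 8.** *Let $\omega:[0,\infty)\to(0,1/100]$ be continuous and nonincreasing. Define*
$$\theta_a=\int_0^a\omega,\qquad r_a=\exp\Big(-10\int_0^a\omega^2\Big),\qquad c(a)=r_a\,e(\theta_a).$$
*Then $\bar u(t)=c(\log(1+t))$ is the unconstrained flow of a convex $\frac1{50}$-Lipschitz function $\varphi\ge0$ on $\ell^2$ with $\varphi(0)=0$.*

*Proof.* Write $\omega_a=\omega(a)$. We have $c'(a)=r_a\omega_a\big(e'(\theta_a)-10\omega_ae(\theta_a)\big)$. The speed $\varsigma_a=r_a\omega_a\sqrt{1+100\omega_a^2}$ is nonincreasing and at most $1/50$. Define
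$$
P(a)=\int_a^\infty e^{-\nu}\varsigma_\nu^2\,d\nu,\qquad\varphi(x)=\sup_{a\ge0}\big\{P(a)-e^{-a}\langle c'(a),x-c(a)\rangle\big\}.
$$
The affine pieces tend to zero pointwise as $a\to\infty$, so $\varphi\ge0$. At $x=0$ they equal $P(a)-10e^{-a}r_a^2\omega_a^2\le0$, so $\varphi(0)=0$.

It remains to show that piece $b$ attains the supremum at $c(b)$, since its gradient is minus the velocity of $\bar u$ at that point. This is the inequality
$$
\langle c'(a),c(b)-c(a)\rangle\ge\int_a^be^{a-\nu}\varsigma_\nu^2\,d\nu\qquad(a,b\ge0).\tag{7}
$$

*Case 1: $b\le a$.* The left side of (7) is at least $-\varsigma_a\int_b^a\varsigma_\nu\,d\nu\ge-\int_b^ae^{a-\nu}\varsigma_\nu^2\,d\nu$.

*Case 2: $b>a$ and $\theta_b-\theta_a\le1/2$.* For $\nu\in[a,b]$, let $\Delta=\theta_\nu-\theta_a\le\min\{1/2,\nu-a\}$. Differentiating the Gaussian kernel gives
$$
\begin{aligned}
\langle c'(a),c'(\nu)\rangle&=r_ar_\nu\omega_a\omega_\nu\,e^{-\Delta^2/2}\big[1-\Delta^2+10(\omega_a-\omega_\nu)\Delta+100\omega_a\omega_\nu\big]\\
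&\ge\varsigma_\nu^2\,e^{-\Delta^2/2}(1-\Delta^2).
\end{aligned}
$$
Moreover,
$$e^{-\Delta^2/2}(1-\Delta^2)\ge1-\tfrac32\Delta^2\ge1-\tfrac34\Delta\ge e^{-\Delta}\ge e^{a-\nu}.$$
Integrating over $\nu$ proves (7).

*Case 3: $\Delta=\theta_b-\theta_a>1/2$.* The left side of (7) equals
$$
r_a\omega_a\big[r_b\Delta e^{-\Delta^2/2}+10\omega_a(r_a-r_be^{-\Delta^2/2})\big]\ge10(1-e^{-1/8})r_a^2\omega_a^2\ge\varsigma_a^2 .
$$
The right side is at most $\varsigma_a^2$. ∎

We now choose $\omega$. Let $\tilde\psi(a)=3\psi(\lceil3a\rceil)$ for $a\ge1$, and let $\tilde\psi(a)=0$ otherwise. By hypothesis, $\tilde\psi(a)/a$ is in $L^2(0,\infty)$. By the dual Hardy inequality, so is
$$\omega^*(a)=\int_a^\infty\frac{\tilde\psi(\nu)}{\nu^2}\,d\nu .$$
This function is continuous, positive, and nonincreasing. It tends to zero and is at least $\tilde\psi(a)/a$.

Take $\omega=\min\{\delta,\omega^*\}$, where $\delta\le1/100$ is small enough that $\int_0^\infty\omega^2\le1/320$. Then $r_a\ge31/32$ for all $a$, and $\theta_a\ge a\omega_a\ge\tilde\psi(a)$ for large $a$.

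Let $\vartheta_k=\theta_{\log(1+2^{k/2})}$. This sequence starts below $1$ and has increments below $1$. For $j\ge1$, let $k_j$ be the first $k$ with $\vartheta_k\ge3j$, and put $e_j=e(\vartheta_{k_j})$.

For large $N$ we have $\vartheta_N\ge\theta_{N/3}\ge3\psi(N)$. So at least $\psi(N)$ of the distinct integers $k_j$ are at most $N$. Since $\vartheta_{k_j}\in[3j,3j+1)$,
$$\langle e_l,e_j\rangle\le e^{-2}<1/7\qquad(l\ne j).\tag{8}$$
If $n$ lies in octave $k_j$ and $t\in[\sqrt n/8,\sqrt n]$, then $\log(1+t)$ is within $3$ of $\log(1+2^{k_j/2})$. Therefore
$$\|\bar u(t)-e_j\|\le\tfrac1{32}+\tfrac3{100}<\tfrac1{16}.\tag{9}$$

### B.2 Construction of the Problem

Let $d_j=8^{k_j}$ and $\mathcal H=\ell^2\oplus\mathbb R\oplus\bigoplus_j\mathbb R^{d_j}$. Write $w=(x,s,y)$. Let $\mathcal W$ be the centered ball of radius $3$, and let $w_0=(e(0),0,0)$.

An example consists of a fair sign $\sigma$ and, for each $j$, a uniformly random standard basis vector $z_j$ of $\mathbb R^{d_j}$. All these variables are independent. Define
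$$
\beta_j(x,s)=s+\langle x,e_j\rangle-\tfrac{17}{16},
$$
$$
f(w,z)=\varphi(x)-\frac{\sigma s}4+\sup_j\Big(2^{-k_j/2}\beta_j(x,s)-\langle y_j,z_j\rangle\Big)_+ .
$$
The loss is convex, and its Lipschitz constant is at most $\frac1{50}+\frac14+\sqrt2<2$.

Both $\varphi$ and the supremum are minimized at the origin. We may thus take $w^\star=0$ and $g(z)=(0,-\sigma/4,0)$, which gives $m(\varepsilon)\le1$.

### B.3 Dynamics of the Empirical Flow

Fix a large $j$ and a sample size $n$ in octave $k_j$. Put $\tau=\sqrt n$ and $\kappa=\sqrt{n/2^{k_j}}\in[1,\sqrt2]$.

Consider the event that the sampled vectors $z_{1,j},\dots,z_{n,j}$ are distinct and that $G=n^{-1/2}\sum_i\sigma_i$ lies in $[1,2]$. The collision probability is at most $n^2/d_j$, which tends to zero. By the central limit theorem, the event has probability at least $1/8$ for large $j$. We work on this event, and let $v=n^{-1/2}\sum_iz_{i,j}$, a unit vector.

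Define a reduced objective on $\ell^2\oplus\mathbb R^2$ by
$$\Psi(x,s,Y)=\varphi(x)-\frac{Gs}{4\tau}+\frac1\tau\big(\kappa\beta_j(x,s)-Y\big)_+ .$$
Jensen's inequality gives
$$\hat F(x,s,y)\ge\Psi(x,s,\langle y,v\rangle),\tag{10}$$
with equality if $y$ is a multiple of $v$ and $\beta_l(x,s)\le0$ for all $l\ne j$.

The unconstrained flow of $\Psi$ from $(e(0),0,0)$ satisfies, almost everywhere,
$$
\dot Y=\frac\mu\tau,\qquad\dot s=\frac G{4\tau}-\frac{\kappa\mu}\tau,\qquad\dot x\in-\partial\varphi(x)-\frac{\kappa\mu}\tau e_j .
$$
Here $\mu(t)\in[0,1]$, and $\mu(t)=1$ whenever $\kappa\beta_j>Y$. Hence $s=Gt/(4\tau)-\kappa Y$. Monotonicity of $\partial\varphi$ gives $\|x(t)-\bar u(t)\|\le\kappa Y(t)$. It follows that, for every $l$,
$$
b_l(t)-2\kappa Y\le\beta_l(x,s)\le b_l(t),\qquad\text{where }\ b_l(t)=\frac{Gt}{4\tau}+\langle\bar u(t),e_l\rangle-\frac{17}{16}.\tag{11}
$$

**The other hinges stay inactive.** For $t\le\tau/8$, every $l$ has $b_l(t)\le\frac1{16}+1-\frac{17}{16}=0$. For $t\in[\tau/8,\tau]$ and $l\ne j$, (8) and (9) give $b_l(t)\le\frac12+\frac17+\frac1{16}-\frac{17}{16}<0$.

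**The constraint stays inactive.** On $[0,\tau]$ we have $0\le Y\le1$, $|s|\le\sqrt2$, and $\|x\|\le1+\sqrt2$. So $(x,s,Yv)$ has norm less than $3$.

Equality therefore holds in (10) along this curve, and the inequality in (F1) for $\Psi$ implies the one for $\hat F$. By uniqueness, $X(t)=(x,s,Yv)$ on $[0,\tau]$.

**The sample is recorded.** Suppose that $Y(\tau)<1/80$. For $t\in[3\tau/4,\tau]$, (9) gives $b_j(t)\ge\frac3{16}+\frac{15}{16}-\frac{17}{16}=\frac1{16}$. Since $Y$ is nondecreasing, (11) yields
$$\kappa\beta_j-Y\ge\tfrac1{16}-5Y>0 .$$
Then $\mu=1$ on this interval, so $Y(\tau)\ge1/4$, a contradiction. Hence, for every training example $i$,
$$\sqrt n\,\langle X(\tau),z_{i,j}\rangle=Y(\tau)\ge1/80.\tag{12}$$

### B.4 Lower Bound on the Information

For any sample, a coordinate of block $j$ that does not occur in the sample stays zero along $X$. Indeed, reversing its sign preserves $\hat F$, $\mathcal W$, and $w_0$, and the flow is unique.

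Apply Lemma 10 with $\pi(z)=z_j$. By (12), the advantage of $X(\tau)$ is at least $\frac1{640}-\frac n{d_j}$, which exceeds $a=10^{-3}$ for large $j$.

Set $\varepsilon_0=a^2/(72R)$. By Lemma 9, for large $j$, every $\varepsilon_0$-surrogate of $W_n$ is within $2\varepsilon_0$ of $X(\tau)$ in expectation. Lemma 10 now gives the theorem with $c_0=a^2/8$. ∎

## Appendix C. Proofs of Theorems 4–6

In each construction, $\mathcal H=\bigoplus_j\mathbb R^{d_j}$, the domain is a centered ball, and $w_0=0$. Each example contains independent, uniformly random standard basis vectors $z_j\in\mathbb R^{d_j}$.

### C.1 One-Pass SGD

Take $d_j=2^j$ for $j\ge1$, and radius $2$. Each example also contains independent fair bits $a_j\in\{0,1\}$. Let
$$f(y,z)=\sup_j\,a_j\big(4^{-j}-\langle y_j,z_j\rangle\big)_+ .$$
At every iterate, the supremum is almost surely positive and attained. The oracle returns $-z_j$ for the smallest maximizing $j$.

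Each step thus adds $\eta=n^{-1/2}$ to one coordinate, and a coordinate in block $j$ is increased only while it is below $4^{-j}$. Every iterate has norm at most $(\sum_j2^j16^{-j})^{1/2}+\eta\sqrt n<2$, so the projection never acts.

Call block $j$ *low* if $4^{-j}>\eta$. The low blocks receive at most $\sum_{j\text{ low}}2^j\lceil4^{-j}/\eta\rceil\le2\sqrt n$ steps in total. In any other block, each coordinate is increased at most once, and the block's term in $f$ is either $0$ or $4^{-j}$.

Choose $J$ with $n/32<2^J\le n/16$, and let $K=J+6$. Then $d_K>2n$, and block $K$ is not low. Let $A_t$ be the event that, at step $t$, every block $j\le J$ that is not low has term zero.

If $A_t$ fails, the step goes to a block $j\le J$. This happens at most $n/8+2\sqrt n$ times. So for large $n$,
$$\sum_{t\le n/2}\mathbb P(A_t)\ge n/3 .$$

Condition on the past and on blocks $1,\dots,J$ of example $t$, which together determine $A_t$. With probability at least $2^{-7}$, we have $a_{J+1}=\dots=a_{K-1}=0$ and $a_K=1$, and the coordinate $z_K$ is still zero. If this happens on $A_t$, the step goes to block $K$ or to a low block. The expected number of steps $t\le n/2$ that go to block $K$ is therefore at least $n/384-2\sqrt n\ge n/400$, for large $n$.

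Let $W$ be the last or averaged iterate. Each such step leaves a distinct coordinate of $W$ with value at least $\eta/2$. With $\chi$ as in Lemma 10, let $Q$ be the sum of $\chi(\sqrt n\,W_c)$ over the coordinates $c$ of block $K$. Then $\mathbb EQ\ge n/800$.

Every nonzero coordinate occurs in the sample. The advantage for $\pi(z)=z_K$ is thus at least
$$\Big(\frac1n-\frac1{d_K}\Big)\mathbb EQ\ge\frac1{1600}.$$
Lemma 10 proves the claim about SGD.

For GD, consider the compact box $\prod_j[0,4^{-j}]^{d_j}\subseteq\mathcal W$. Clipping a point to this box increases neither its loss nor its distance to any point of the box. Proximal steps therefore preserve the box, and by (F3) so does the flow. By Lemma 9, rounding to a fixed finite $(\varepsilon'/2)$-net of the box gives an $\varepsilon'$-surrogate for all large $n$. The remaining finitely many $n$ have CMI at most $n\log2$. ∎

### C.2 Longer Training

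Use the indices $j\ge1$ with $2^j>M_1$, and let $N_j=\max\{n:M_n<2^j\}$. The assumption $M_{2n}\le2M_n$ gives $N_{j+1}\ge2N_j$.

Take $d_j=2^jN_j^2$, $\lambda_j=2^{-j}N_j^{-1/2}$, and radius $3$. On $\mathcal W$, define
$$f(y,z)=\sum_j\Big(\frac{\lambda_j}2\|y_j\|^2-2^{-j}\langle y_j,z_j\rangle\Big),$$
and extend it to a convex function on $\mathcal H$ with the same Lipschitz constant.

Let $N_{j-1}<n\le N_j$ and $\tau=M_n\sqrt n$. The unconstrained flow of the empirical quadratic is
$$y_l(t)=\sqrt{N_l}\,(1-e^{-\lambda_lt})\,\bar z_l,$$
where $\bar z_l$ is the sample mean in block $l$. At time $\tau$, the squared coefficient is at most $\min\{N_l,4^{j-l}n\}$. Also $\mathbb E\|\bar z_l\|^2\le1/n+1/d_l$. Hence
$$
\mathbb E\|y(\tau)\|^2\le\sum_{l<j}\frac{N_l}n+\sum_{l\ge j}4^{j-l}+\sum_l\frac{N_l}{d_l}\le2+\frac43+1<\frac92 .
$$
The norm of $y(t)$ increases with $t$. By Markov's inequality, with probability at least $1/2$ this curve stays in $\mathcal W$ until time $\tau$ and equals $X$.

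Since $\lambda_j\tau\le1$ and $M_n\ge2^{j-1}$, the coefficient in block $j$ is at least $\sqrt{N_j}\lambda_j\tau/2\ge\sqrt n/4$. On the above event, every training example therefore satisfies $\sqrt n\langle X(\tau),z_{i,j}\rangle\ge1/4$.

Unsampled coordinates vanish by symmetry, as in B.4. The advantage is thus at least $1/8-n/d_j\ge1/10$ for large $n$. Lemmas 9 and 10 finish the proof. ∎

### C.3 Additive Noise

Take $d_j=4^j$ for $j\ge1$, and radius $1$. Identify an example with $z=\sum_j2^{-j}z_j$, and let $f(w,z)=-\langle w,z\rangle$.

GD returns a positive multiple of $\sum_iZ_i$. The surrogate is therefore $\tilde W=A\sum_iZ_i+A'\xi$, for random scalars $A>0$ and $A'\in(0,1]$. For any of the $2n$ examples $z$ in $\tilde S$,
$$2^j\langle\tilde W,z_j\rangle=A\,\#\{i:z_{i,j}=z_j\}+A'\,2^j\langle\xi,z_j\rangle .$$
The last term tends to zero almost surely as $j\to\infty$, because
$$\mathbb E\Big[\sum_j4^j\langle\xi,z_j\rangle^2\,\Big|\,\xi\Big]=\|\xi\|^2<\infty .$$
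By Borel–Cantelli, the $2n$ examples have distinct $j$th blocks for all large $j$. So $2^j\langle\tilde W,z_j\rangle$ tends to $A$ for a training example and to $0$ otherwise. Hence $(\tilde W,\tilde S)$ determines $U$ almost surely. ∎

## Appendix D. Helper Lemmata

The first lemma adapts the one-step calculation of [BFGT20] to compare GD with its flow.

**Lemma 9.** *For every sample and every choice of subgradients, $\|w_T-X(\eta T)\|\le2L\eta\sqrt T$.*

*Proof.* Write $X_t=X(\eta t)$. The GD update gives
$$\|w_{t+1}-X_t\|^2\le\|w_t-X_t\|^2+2\eta\big(\hat F(X_t)-\hat F(w_t)\big)+\eta^2L^2 .$$
By (F1), (F2), and $\|w_{t+1}-w_t\|\le\eta L$,
$$
\begin{aligned}
\|w_{t+1}-X_{t+1}\|^2-\|w_{t+1}-X_t\|^2&\le2\int_{\eta t}^{\eta(t+1)}\big(\hat F(w_{t+1})-\hat F(X(s))\big)\,ds\\
&\le2\eta\big(\hat F(w_t)-\hat F(X_t)\big)+3\eta^2L^2 .
\end{aligned}
$$
Add the two inequalities and sum over $t$. ∎

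**Lemma 10.** *Suppose that $\pi(Z)$ is uniform on $d\ge n$ orthonormal vectors of $\mathcal H$. Let $\chi(t)=\min\{1,\max\{0,t\}\}$, and let $Z_1',\dots,Z_n'$ be a fresh sample. Define the advantage of an output $W\in\mathcal W$ by*
$$
\mathrm{adv}(W)=\frac1n\sum_{i=1}^n\mathbb E\Big[\chi\big(\sqrt n\langle W,\pi(Z_i)\rangle\big)-\chi\big(\sqrt n\langle W,\pi(Z_i')\rangle\big)\Big].
$$
*If $\mathrm{adv}(W)\ge a>0$, then every output $\tilde W\in\mathcal W$ with $\mathbb E\|\tilde W-W\|\le a^2/(36R)$ has $\mathrm{CMI}(\tilde W)\ge a^2n/8$. Moreover, the left side of (1) is at least $a/2$ for $\tilde W$.*

*Proof.* Since $\chi$ is $1$-Lipschitz, replacing $W$ by $\tilde W$ changes the training average by at most
$$
\frac1{\sqrt n}\sum_i|\langle\tilde W-W,\pi(Z_i)\rangle|\le\frac1{\sqrt n}\Big\|\sum_i\pi(Z_i)\Big\|\,\|\tilde W-W\| .
$$
We have $\mathbb E\|\sum_i\pi(Z_i)\|^2\le n+n^2/d\le2n$ and $\mathbb E\|\tilde W-W\|^2\le a^2/36$. By Cauchy–Schwarz, the expected change is at most $\sqrt2a/6<a/4$.

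The same estimate holds for the fresh sample, so $\mathrm{adv}(\tilde W)\ge a/2$. This advantage is the expected generalization error of $\tilde W$ for the $[0,1]$-valued loss $1-\chi(\sqrt n\langle w,\pi(z)\rangle)$. Both conclusions follow from (1). ∎
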